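# A Sharp Criterion for Relaxation in the Greedy Block Kaczmarz Method on Infinite Consistent Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed greedy block Kaczmarz method (RGBK) converges on finite consistent linear systems for every relaxation parameter in $(0,2)$, but its rate bound degenerates as the system grows. This paper determines the parameters for which convergence survives in infinite dimension. With exact block projections, a fixed threshold $\eta\in(0,1)$ and a prescribed sequence $\lambda_k\in(0,2)$, RGBK converges in norm on every consistent system in $\ell^2$ if and only if
$$\sum_k\lambda_k=\infty\quad\text{and}\quad\lambda_k\exp(\lambda_0+\cdots+\lambda_{k-1})\to0 .$$
In particular, no constant parameter qualifies. One infinite system, with unit rows and condition number arbitrarily close to 1, defeats all parameter choices in a given compact range, even adaptive ones. The pseudoinverse-free variant AGBK, in contrast, converges for every constant parameter in $(0,2)$. Finally, for fixed $(\eta,\lambda)$ and large $n$, we append six rows to the $n\times n$ identity so that RGBK needs order $n$ iterations per digit for one right-hand side, while AGBK contracts the maximum error by a factor independent of $n$ for every right-hand side.

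**Keywords:** Consistent Linear Systems, Relaxed Greedy Block Kaczmarz, Relaxation Parameter, Divergence, Lower Bounds

## 1. Introduction

Consider a consistent real linear system
$$Ax=b\tag{1}$$
with nonzero rows $a_i$ and minimum norm solution $x^*$. The Kaczmarz method [1] projects onto one equation at a time, and it has randomized [2], greedy [3] [4] and block [5] versions. The greedy block method of Niu and Zheng [6] projects onto all equations whose squared normalized residual is at least $\eta$ times the largest one. Liao, Yin and Huang [7] relaxed this projection by a parameter $\lambda\in(0,2)$. For the resulting method, RGBK, their Corollary 2 gives
$$\|x_{k+1}-x^*\|^2\le\Big(1-\eta\lambda(2-\lambda)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\Big)\|x_k-x^*\|^2,\tag{2}$$
where $\sigma_{\min}$ is the least positive singular value. They also proposed, without a convergence proof, a cheaper method, AGBK, which replaces the projection by a single step of the type studied in [8] and [9].

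The factor in (2) tends to 1 as the rank grows, even for perfectly conditioned matrices. The weakest improvement free of the dimension that one could ask for is norm convergence on infinite systems.

The closest earlier results come from greedy approximation in Hilbert space. Jones [10] proved that the single-row greedy method always converges in norm. The same holds with a constant threshold and constant under-relaxation [11], and Temlyakov [12] characterized the admissible sequences of thresholds. Liu and Temlyakov [13] analyzed projections onto several greedily chosen elements under an incoherence assumption. Products of projections in an arbitrary order can diverge [14] [15]. We know of no earlier criterion for the relaxation of greedy block projections.

Our examples borrow two known ideas. One is to rotate a vector slowly by projections, at almost no loss of norm [14] [15] [16]. The other is that projection onto nearly dependent vectors is unstable [17] [18]. The new task is to make the greedy rule itself select the harmful blocks, although relaxation leaves a residual on every row that it uses.

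Section 2 proves the criterion for RGBK and a convergence theorem for AGBK. Section 3 gives an infinite system on which tuning within a compact range cannot help, and a finite system on which (2) is sharp in order. Section 4 concludes.

We close this section with notation. The unknown lies in $\mathbb R^n$ or $\ell^2$, and there are finitely or countably many rows. Put
$$r_i(e)=\frac{\langle a_i,e\rangle}{\|a_i\|},\qquad e_k=x^*-x_k,\qquad s_k=\max_i|r_i(e_k)|,\qquad\tau=\sqrt\eta .$$
We call $|r_i(e_k)|$ the residual of row $i$. For infinite systems we assume throughout that $r_i(e)\to0$ as $i\to\infty$ for each $e$. This holds for any bounded $A$ with unit rows, and it makes all blocks finite. A system is *$\varepsilon$-standard*, for $0<\varepsilon<1$, if its rows have unit norm and
$$\Big\|A-\binom{I}{I}\Big\|_F\le\varepsilon .$$
Its condition number is then at most $(\sqrt2+\varepsilon)/(\sqrt2-\varepsilon)$.

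## 2. Convergence of the Relaxed Greedy Block Kaczmarz Algorithm

Algorithm 1 states the two methods of [7] in terms of the error, with variable relaxation.

> **Algorithm 1.** RGBK and AGBK.
>
> **Input:** $A$, $b$, $\eta\in(0,1)$, $\lambda_k\in(0,2)$ and $x_0=0$.
>
> For $k=0,1,\ldots$, while $s_k>0$:
>
> 1. Select $\mathcal J_k=\{i:|r_i(e_k)|\ge\tau s_k\}$.
> 2. For RGBK, let $d_k$ be the orthogonal projection of $e_k$ onto the span of the selected rows. For AGBK, let $d_k$ be its orthogonal projection onto the vector $\sum_{i\in\mathcal J_k}\langle a_i,e_k\rangle a_i$.
> 3. Set $x_{k+1}=x_k+\lambda_kd_k$.

Both steps can be computed from $b-Ax_k$; for RGBK, $d_k=A_{\mathcal J_k}^\dagger(b-Ax_k)_{\mathcal J_k}$. All errors lie in the closed span of the rows. With $y_k=e_k-d_k\perp d_k$, we have
$$e_{k+1}=(1-\lambda_k)e_k+\lambda_ky_k,\qquad\|e_{k+1}\|^2=\|e_k\|^2-\lambda_k(2-\lambda_k)\|d_k\|^2 .\tag{3}$$
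In particular, $|1-\lambda_k|\,\|e_k\|\le\|e_{k+1}\|\le\|e_k\|$.

**Lemma 1.** *For RGBK, $s_{k+1}\ge|1-\lambda_k|s_k$. If*
$$\lambda_k\|x^*\|\le(1-\tau)(1-\lambda_k)s_k,\tag{4}$$
*then $s_{k+1}=(1-\lambda_k)s_k$ and $\mathcal J_k\subseteq\mathcal J_{k+1}$.*

*Proof.* Selected rows are orthogonal to $y_k$, so the step multiplies their residuals by $|1-\lambda_k|$. Under (4), the new residual of any other row is at most $(1-\lambda_k)\tau s_k+\lambda_k\|x^*\|\le(1-\lambda_k)s_k$. □

Write $\Lambda_k=\lambda_0+\cdots+\lambda_{k-1}$. Our main result is the following.

**Theorem 1.** *Fix $\eta\in(0,1)$ and a sequence $\lambda_k\in(0,2)$. RGBK converges in norm to $x^*$ on every consistent system if and only if*
$$\Lambda_k\to\infty\quad\text{and}\quad\lambda_k\exp(\Lambda_k)\to0 .\tag{5}$$
*Suppose that (5) fails and that*
$$\prod_{k\ge K}|1-\lambda_k|=0\quad\text{for every }K.\tag{6}$$
*Then for each $\varepsilon\in(0,1)$ there is an $\varepsilon$-standard infinite system, with finitely supported $x^*\neq0$, on which $\|e_k\|\ge(1-\varepsilon)\|e_0\|$ for all $k$.*

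*Proof of sufficiency.* By (5), $\lambda_k\to0$ and
$$\sum_k\lambda_k^2\le C\sum_k\lambda_k\exp(-\Lambda_k)\le C'\sum_k\big(\exp(-\Lambda_k)-\exp(-\Lambda_{k+1})\big)<\infty .$$
Choose $K$ with $\lambda_k\le1/2$ for $k\ge K$. Then $\pi_k=\prod_{K\le i<k}(1-\lambda_i)$ is at least a positive constant times $\exp(-\Lambda_k)$. Hence $\lambda_k=o(\pi_k)$.

We may assume $s_K>0$. Lemma 1 gives $s_k\ge\pi_ks_K$, so (4) holds from some index $K'$ on. From then on the blocks are nested, and $s_k\to0$.

Let $P_k$ project onto the span of the rows in $\mathcal J_k$. For $k\ge K'$, nesting gives $y_k=(I-P_k)e_{K'}$. The $P_k$ increase, so $y_k$ converges in norm to some $y$. By (3),
$$\|e_{k+1}-y\|\le(1-\lambda_k)\|e_k-y\|+\lambda_k\|y_k-y\|,$$
and $\sum\lambda_k=\infty$ implies $e_k\to y$. Since $s_k\to0$, the vector $y$ is orthogonal to all rows. It also lies in their closed span, so $y=0$. □

The counterexamples use three devices.

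*Spreading.* A unit vector is *spread* over $N$ coordinates if it has $N$ entries equal to $N^{-1/2}$ and no other nonzero entries. For large $N$, an error along this vector has small residuals on the coordinate rows.

*Tilting.* Let $c$ be a coordinate vector. For small $\theta>0$, the rows $c$ and $c+\theta h$ have nearly equal residuals, but their span contains $h$.

*Rotation.* Given orthonormal $f_1,f_2,\ldots$ and $\delta>0$, there are unit vectors $v_1=f_1,v_2,\ldots$, each a finite combination of the $f_l$, such that
$$\sum_j\big(1-\langle v_j,v_{j+1}\rangle\big)\le\delta,\qquad\text{each }f_l\text{ is orthogonal to all but finitely many }v_j .\tag{7}$$
To obtain them, divide the quarter circle from $f_l$ to $f_{l+1}$ into $N$ equal arcs. This contributes at most $\pi^2/(8N)$ to the sum, and $N$ may depend on $l$.

*Proof of necessity.* If (6) fails for some $K$, take $A=I$ and let $x^*$ have infinite support. Each step changes finitely many coordinates, so $e_K\ne0$. Then $\|e_k\|\ge\|e_K\|\prod_{i\ge K}|1-\lambda_i|>0$ for all $k$.

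Now assume that (6) holds and (5) fails. Fix $0<\delta\le1/16$ with $1-8\delta\ge(1-\varepsilon)(1+4\delta)$. We first prescribe a trajectory and then build a matrix that produces it.

**Step 1: Stages.** We split the iterations into consecutive stages $n_j\le k\le l_j$, with $n_1=0$ and $n_{j+1}=l_j+1$, and choose numbers $\sigma_k>0$. Put $\omega_j=\prod_{k=n_j}^{l_j}(1-\lambda_k)$. We require that:

- (i) every $k$ with $\lambda_k=1$ ends a stage, and $\sigma_{k+1}=|1-\lambda_k|\sigma_k$ whenever $\lambda_k\ne1$;
- (ii) $\sigma_0\le\delta$ and $\sigma_{n_{j+1}}\le\delta\min\{2^{-j},\lambda_{l_j}\}$;
- (iii) $|\omega_j|\le\delta2^{-j}$.

If $\lambda_k=1$ infinitely often, let these indices be the $l_j$. Then $\omega_j=0$, and $\sigma_{n_{j+1}}$ may be chosen freely.

Otherwise, let $K\ge0$ be the least index such that $\lambda_k\neq1$ for all $k\ge K$, and put $\pi_k=\prod_{K\le i<k}|1-\lambda_i|$. By (6), $\pi_k\to0$, and hence $\Lambda_k\to\infty$. If we had $\lambda_k=o(\pi_k)$, then $\lambda_k\to0$ and $\pi_k=O(\exp(-\Lambda_k))$, so (5) would hold. Thus, for some $\gamma>0$, we have $\lambda_k\ge\gamma\pi_k$ infinitely often.

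Let the indices with $\lambda_k=1$ end the first stages, and take $\sigma_K\le\delta\gamma$ in addition to (ii). Choose the remaining $l_j$ among the indices $k\ge K$ with $\lambda_k\ge\gamma\pi_k$. Then $\sigma_{l_j+1}\le\sigma_K\pi_{l_j}\le\delta\lambda_{l_j}$. The other requirements hold if these $l_j$ increase fast enough.

**Step 2: The trajectory.** Work in a Hilbert space with orthonormal basis $\{f_l\}\cup\{m_j,p_j,q_j\}$, and take $v_j$ as in (7). Let $M_j=2-1/j$. Choose $L_j\in(M_j,M_{j+1})$ so close to $M_j$ that
$$\tau L_j<M_j,\qquad\text{and}\qquad L_j\sigma_{l_j}<M_j\sigma_{l_j-1}\quad\text{if }l_j>n_j .$$
Define
$$t_j=\tau L_j\sigma_{l_j},\qquad g_j=\sigma_{n_j}(M_jm_j+\tau L_jp_j)+t_jq_j,\qquad e_0=v_1+g_1 .$$
Then $\|g_j\|\le4\sigma_{n_j}$ and $\|e_0\|\le1+4\delta\le2$.

We specify $y_k$ and define $e_{k+1}$ by the first formula in (3). Assume inductively that $\|e_{n_j}\|\le2$, that $V_j:=\langle e_{n_j},v_j\rangle\ge1/2$, and that $e_{n_j}-g_j$ is a finite combination of the $f_l$ and of $m_i,p_i,q_i$ with $i<j$. Put
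$$h_j=e_{n_j}-V_jv_j-t_jq_j .$$
This vector is orthogonal to $v_j$, $q_j$ and $g_{j+1}$, and $\|h_j\|\le2$. For $n_j\le k<l_j$, set $y_k=V_jv_j+t_jq_j$. Then
$$e_k=V_jv_j+t_jq_j+\prod_{n_j\le i<k}(1-\lambda_i)\,h_j\qquad(n_j\le k\le l_j).\tag{8}$$

For the last step, write $\lambda=\lambda_{l_j}$. By (ii), $\|g_{j+1}\|\le4\delta\lambda\le\lambda V_j/2$. So there is $\varphi\in(0,\pi/4]$ with $\lambda V_j\sin\varphi\cos\varphi=\|g_{j+1}\|$. Set
$$y_{l_j}=V_j\cos\varphi\Big(\cos\varphi\,v_j+\sin\varphi\,\frac{g_{j+1}}{\|g_{j+1}\|}\Big),\qquad z_j=V_jv_j-y_{l_j}.$$
Then $z_j\perp y_{l_j}$ and
$$e_{n_{j+1}}=V_j(1-\lambda\sin^2\varphi)v_j+\omega_jh_j+(1-\lambda)t_jq_j+g_{j+1}.$$
Throughout the stage $y_k\perp e_k-y_k$, so the norm does not increase. Since $\lambda V_j\sin^2\varphi\le\|g_{j+1}\|$,
$$V_{j+1}\ge V_j-2\big(1-\langle v_j,v_{j+1}\rangle\big)-\|g_{j+1}\|-2|\omega_j| .$$
We have $V_1=1$, so (7), (ii) and (iii) give $V_{j+1}\ge1-8\delta\ge1/2$. This closes the induction and shows that $\|e_k\|\ge1-8\delta\ge(1-\varepsilon)\|e_0\|$ for all $k$.

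**Step 3: The size of the components.** Let $k$ lie in stage $j$. From step $l_i$ on, $y_k$ is orthogonal to $m_i,p_i,q_i$, so each step multiplies these components by $1-\lambda_k$. Together with (8), this gives the following table.

| Vector $c$ | Value of $\lvert\langle c,e_k\rangle\rvert/\sigma_k$ |
|---|---|
| $m_j$ | $M_j$ |
| $p_j$ | $\tau L_j\in(\tau M_j,M_j)$ |
| $q_j$ | $\tau L_j$ if $k=l_j$; less than $\tau M_j$ otherwise |
| $m_i$, $i<j$ | $M_i$ or $0$ |
| $p_i,q_i$, $i<j$ | $\tau L_i$ or $0$, where $\tau L_i<\tau M_{i+1}\le\tau M_j$ |
| $m_i,p_i,q_i$, $i>j$ | $0$ |

For a fixed $c=p_i$ or $q_i$, the tabulated value therefore stays a positive distance away from both $\tau M_j$ and $M_j$, uniformly in $k$.

Let $u$ be any finite combination of basis vectors. By (7), $u\perp y_k$ for all large $k$. Since $|1-\lambda_k|\sigma_k\le\sigma_{k+1}$, there is a constant $C_u$ with
$$|\langle u,e_k\rangle|\le C_u\sigma_k\qquad\text{for all }k.\tag{9}$$

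**Step 4: The matrix.** Embed the space isometrically in $\ell^2$. Let $m_j,p_j,q_j$ be coordinate vectors, and spread the $f_l$ over disjoint finite sets that exhaust the other coordinates. By (9), these sets can be taken so large that their coordinate rows always have residual less than $\tau\sigma_k$.

Take two copies of every coordinate row. Replace the second copies of $p_j$ and $q_j$ by the normalizations of
$$p_j+\theta_jh_j\qquad\text{and}\qquad q_j+\theta_jz_j .$$
By (9), tilting changes the residual by $O(\theta_j)\sigma_k$, uniformly in $k$. Choose $\theta_j>0$ so small that this change is less than the distances in Step 3, and that the system is $\varepsilon$-standard. Let $x^*=e_0$, which is finitely supported.

At the error $e_k$ in stage $j$ we now have $s_k=M_j\sigma_k$. The selected rows span the space generated by
$$m_j,\quad\text{some }m_i\text{ with }i<j,\quad p_j,\quad h_j,\qquad\text{and also }q_j,\ z_j\text{ exactly when }k=l_j .$$
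The prescribed $y_k$ is orthogonal to all these vectors, and $e_k-y_k$ lies in their span by (8). Thus RGBK follows the prescribed trajectory. □

**Corollary 1.** *No constant $\lambda\in(0,2)$ makes RGBK converge on all $\varepsilon$-standard systems. The sequence $\lambda_k=c/(k+2)$, with $0<c<4$, gives convergence on every consistent system if and only if $c<1$.*

*Proof.* Both sequences satisfy (6). Constants violate (5). For the second sequence, $\lambda_k\exp(\Lambda_k)$ has order $k^{c-1}$. □

The critical case $c=1$ can be rescued by a shift that depends on the system. Let $\|x^*\|_A$ be the infimum of $\sum|c_i|$ over all representations $x^*=\sum c_ia_i/\|a_i\|$.

**Corollary 2.** *Let $0<\|x^*\|_A<\infty$, $K\ge\|x^*\|/((1-\tau)s_0)$ and $\lambda_k=1/(k+K+1)$. Then RGBK satisfies*
$$\|e_k\|^2\le\frac{K}{K+k}\,s_0\|x^*\|_A .$$

*Proof.* By induction, (4) holds at every step and $s_k=Ks_0/(K+k)$. The blocks are nested from the start, so $y_k=(I-P_k)e_0$. By (3), $e_k$ is a convex combination of $e_0,y_0,\ldots,y_{k-1}$. These vectors all lie in the convex set $\{e:\|e\|^2\le\langle e,e_0\rangle\}$. Hence $\|e_k\|^2\le\langle e_k,e_0\rangle\le s_k\|x^*\|_A$. □

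For the smallest admissible $K$, this is the order $k^{-1/2}$ known for the orthogonal greedy algorithm [19], and it involves neither the dimension nor $\sigma_{\min}$.

The second condition in (5) is not needed for AGBK, or for RGBK on well-conditioned systems with independent rows. The proof adapts the argument of Jones [10].

**Theorem 2.** *Let $\eta\in(0,1)$, $\sup\lambda_k<2$ and $\sum\lambda_k=\infty$. Then AGBK converges in norm to $x^*$ on every consistent system. So does RGBK, provided that there are $\alpha,\beta>0$ with*
$$\alpha\|c\|^2\le\Big\|\sum_i c_i\frac{a_i}{\|a_i\|}\Big\|^2\le\beta\|c\|^2\quad\text{for all finitely supported }c.\tag{10}$$

*Proof.* Write $d_k=\sum_{i\in\mathcal J_k}c_ia_i/\|a_i\|$ and $\gamma_k=\sum|c_i|$.

For AGBK, the defining coefficients $c_i$ have the signs of $r_i(e_k)$. Thus $\|d_k\|^2=\langle d_k,e_k\rangle\ge\tau s_k\gamma_k$.

For RGBK, $r_i(e_k)=r_i(d_k)$ on $\mathcal J_k$. The Cauchy–Schwarz inequality and (10) give
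$$\tau s_k\gamma_k\le\sum_{i\in\mathcal J_k}|c_i|\,|r_i(d_k)|\le\sqrt{\beta/\alpha}\,\|d_k\|^2 .$$

In both cases $s_k\gamma_k\le C\|d_k\|^2$. Since $\|d_k\|\le\gamma_k$, also $s_k\le C\|d_k\|$. By (3), $\sum\lambda_k\|d_k\|^2<\infty$. Hence $\sum\lambda_k\gamma_ks_k<\infty$ and $\liminf s_k=0$.

Unless the method terminates, we can let $N\to\infty$ through indices with $s_N=\min_{k\le N}s_k$. Then $s_N\to0$, so $e_N\to0$ weakly. Dominated convergence gives $s_N\sum_{k<N}\lambda_k\gamma_k\to0$. Therefore
$$\|e_N\|^2=\langle e_N,e_0\rangle-\sum_{k<N}\lambda_k\langle e_N,d_k\rangle\le\langle e_N,e_0\rangle+s_N\sum_{k<N}\lambda_k\gamma_k\to0 .$$
The norms are monotone, so $e_k\to0$. □

**Remark 1.** In the system built for Theorem 1, any finite number of steps involves only finitely many coordinates. Keep these coordinates and their rows, and undo every tilt that involves a discarded coordinate. This gives finite $\varepsilon$-standard systems, with the same nonzero entries of $x^*$, on which RGBK stalls for arbitrarily many steps.

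## 3. Examples

Both examples are exact constructions.

**Example 3.1.** In [7], the parameters are tuned to each test problem, whereas the system in Theorem 1 is built after the parameters are fixed. This example reverses the order. We also allow the threshold to vary with $k$.

**Theorem 3.** *For every $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$, there is one $\varepsilon$-standard infinite system, with $x^*\ne0$, on which RGBK satisfies $\|e_k\|\ge(1-\varepsilon)\|e_0\|$ for all $k$ and for all sequences $\eta_k\in[\delta,1-\delta]$ and $\lambda_k\in[\delta,2)$.*

*Proof.* Decreasing $\delta$, we may assume that $1-3\delta\ge(1-\varepsilon)(1+\delta)$. Put $\gamma=\delta/4$ and $\beta_j=\delta2^{-j}$.

**The system.** Take an orthonormal basis consisting of vectors $f_l,w_j,q_j$ and of bases of finite-dimensional spaces $X_j$, for $j,l\ge1$. The $f_l$ and $w_j$ will be spread over disjoint sets, and the other basis vectors will be coordinate vectors. Take $v_j$ as in (7).

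Recursively, let $G_j$ be the orthogonal complement of $v_j$ in
$$\operatorname{span}\{v_1,\ldots,v_j,w_1,\ldots,w_j\}+X_1+\cdots+X_{j-1},$$
and give $X_j$ the dimension $\nu_j=\dim G_j$. Let $p_j$ be the normalized sum of the basis of $X_j$. Put $U_j=G_j\oplus X_j$ and $\alpha_j=\delta\beta_j/(2\sqrt{\nu_j})$.

Before normalization, the rows are as follows.

- *Group $j$* consists of the rows $c$ and $c+\theta_ju_c$, where $c$ runs over the basis of $X_j$ and $u_c$ over an orthonormal basis of $G_j$. It spans $U_j$.
- *Pair $j$* consists of the two rows $q_j\pm\vartheta_j(w_j-p_j)$.
- Every other coordinate row appears twice.

Put $t_j=\vartheta_j\beta_j/\sqrt{1+2\vartheta_j^2}$. Choose $\vartheta_j>0$ successively so small that $\|{\cdot}\|_F$-distance of the pairs from their untilted versions is at most $\varepsilon/2$ in total, and that
$$\vartheta_j\le\gamma\alpha_j/3,\qquad t_{j+1}\le\gamma t_j,\qquad t_{j+1}\le\gamma\delta\alpha_j\alpha_{j+1}/2 .\tag{11}$$
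Let $x^*=v_1+\sum_j\beta_jw_j$, so that $\|x^*\|\le1+\delta$.

**States.** Put $v_0=v_1$. For $j\ge1$, a *state of level $j$* is a vector
$$e=Vv_j+\omega\xi+\sum_{i>j}\beta_iw_i,\qquad\xi=ap_j+\xi'+\zeta,$$
such that $\|e\|\le2$, $\|\xi\|\le2$, $|\omega|\le1$, and
$$a\in[\delta\beta_j/2,\beta_j],\qquad\xi'\in G_j\cap\operatorname{span}\{w_j,v_{j-1},v_j\},\qquad\zeta\in G_j,\quad\|\zeta\|\le\gamma\alpha_j .$$
Its *scale* is $R=\max\{t_{j+1},|\omega|a/\sqrt{\nu_j}\}$, so that $R\ge|\omega|\alpha_j$. The only state of level $0$ is $x^*$, with $V=1$, $\xi=0$, $U_0=\{0\}$ and $R=t_1$.

For each finite combination $u$ of basis vectors, $|\langle u,e\rangle|/R$ is bounded over all states. On finitely many levels this follows from $R\ge t_{j+1}$. On all sufficiently high levels, $\langle u,e\rangle=\omega\langle u,\zeta\rangle$, which is at most $\|u\|R$ in modulus.

We can therefore spread the $f_l$ and $w_i$ so widely that their coordinate rows have residual at most $\gamma R$ in every state. Likewise, we can choose $\theta_i>0$ so small that tilting changes each residual in group $i$ by at most $\gamma R$ in every state, and that the system is $\varepsilon$-standard.

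**Selection.** In a state of level $j$, the residuals are as follows.

- Those of group $j$ are within $\gamma R$ of $|\omega|a/\sqrt{\nu_j}$, and equal this value on the untilted rows.
- Both rows of pair $j+1$ have residual exactly $t_{j+1}$.
- All other residuals are at most $2\gamma R$. For pair $j$ and the pairs beyond $j+1$, this follows from (11). Earlier pairs, and the untilted rows of earlier groups, see only $\omega\zeta$. The untilted rows of later groups have residual zero.

Thus $R\le s_k\le(1+\gamma)R$. Since $\delta\le\sqrt{\eta_k}\le1-\delta/2$, the selection threshold lies in $[\delta R,(1-\gamma)R)$. Only rows of group $j$ and pair $j+1$ can be selected, and the two rows of the pair are selected together.

**The step.** Suppose that the pair is not selected. Then $t_{j+1}<R$, so all of group $j$ is selected. The step multiplies $\omega$ by $1-\lambda_k$ and changes nothing else.

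Suppose that the pair is selected. Then $t_{j+1}\ge\delta R$, and (11) gives $\|\omega\xi\|\le\gamma\alpha_{j+1}$. The selected rows span the orthogonal sum of a subspace of $U_j$ and $\operatorname{span}\{q_{j+1},w_{j+1}-p_{j+1}\}$. The step replaces $\omega\xi$ by some $\zeta'\in U_j$ of no larger norm. It replaces $\beta_{j+1}w_{j+1}$ by
$$(\beta_{j+1}-a')w_{j+1}+a'p_{j+1},\qquad a'=\lambda_k\beta_{j+1}/2 .$$
Separating the components of $Vv_j$ and $\zeta'$ along $v_{j+1}$, we obtain a state of level $j+1$ with $\omega=1$. Its coefficient of $v_{j+1}$ is at least
$$V-2\big(1-\langle v_j,v_{j+1}\rangle\big)-\gamma\alpha_{j+1}.$$

Hence every $e_k$ is a state with $V\ge1-3\delta$, which proves the theorem. □

**Example 3.2.** The same mechanism can run periodically in finite dimension.

**Theorem 4.** *Let $\eta\in(0,1)$, let $\lambda\in(0,2)$ be constant, and let $\varepsilon>0$ and $n\ge3200/(\lambda\eta)^2$. There is an $(n+6)\times n$ matrix $A=\binom IB$, depending on these data, with $\|B\|_F\le\varepsilon$ and the following properties.*

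*(a) For some $x^*\neq0$, RGBK satisfies*
$$\|e_k\|\ge\Big(1-\frac{800}{\lambda\eta^2n}\Big)^k\|e_0\|\qquad\text{for all }k .$$

*(b) For every $x^*$, AGBK satisfies*
$$\|e_{k+1}\|_\infty\le\big(\max\{\sqrt\eta,|1-\lambda|\}+\varepsilon\big)\|e_k\|_\infty\qquad\text{for all }k .$$

*Proof.* Put $\omega=1-\lambda$ and $\rho=1-800/(\lambda\eta^2n)$. Then $1-\rho\le\lambda/4$ and $\rho\ge1/2$. Let $l\ge0$ be the least integer with $|\omega|^{l+1}\le\tau/8$. With the convention $0^0=1$, we have $|\omega|^l>\tau/8$. Choose $t$ with
$$\tau|\omega|^l<t<|\omega|^l,\qquad\text{and}\qquad t<\tau|\omega|^{l-1}\quad\text{if }l\ge1 .$$

Denote six coordinate vectors by $p_i,q_i$, $i\in\mathbb Z_3$, and spread $f$ over the other $n-6$ coordinates. Let $S$ send $p_i$ to $p_{i+1}$ and $q_i$ to $q_{i+1}$, and fix the other coordinates. Define
$$g=p_0+tq_0,\qquad h=\rho^{-1}(\omega^{l+1}p_2+\omega tq_2),\qquad h'=\rho^{-1}\omega^{l+1}S^{-1}h,\qquad c=\rho Sg-h' .$$
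Then $\|h\|_\infty\le\tau/4$, $\|h'\|_\infty<\tau|\omega|^l$ and $\|h'\|<0.1$. Hence $0.4\le\|c\|\le1.52$ and $0<\|c\|^2+\lambda\langle c,h'\rangle<3$. Define $V>0$ and $z$ by
$$V^2=\frac{\|c\|^2+\lambda\langle c,h'\rangle}{(1-\rho)(\lambda-1+\rho)},\qquad z=\frac{(1-\rho)Vf-c}{\lambda}.$$
This choice gives $\langle z,Vf+h'\rangle=\|z\|^2$, so $z$ is the projection of $Vf+h'$ onto the line through $z$. Moreover $V^2/(n-6)\le12\eta^2/800<\eta^2/64$. Thus the entries of $Vf$ are less than $\tau|\omega|^l$.

The rows of $B$ are the six vectors $S^i(p_0+\theta h)$ and $S^i(q_0+\theta z)$, each rescaled to a small length $\mu\le\varepsilon/\sqrt6$.

(a) Take $x^*=Vf+g+h+h'$. We claim that
$$e_k=Vf+\omega^k(p_0+h)+tq_0+h'\qquad(0\le k\le l).$$
The largest entry of this vector is at $p_0$ and has modulus $|\omega|^k$. The entry at $q_0$ is strictly below $\tau|\omega|^k$ for $k<l$ and strictly above it for $k=l$. All other entries are strictly below it. These are finitely many strict inequalities. So for small $\theta>0$, each row of $B$ is selected exactly when its untilted row is.

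For $k<l$, the selected rows span $p_0$ and $h$, which proves the claim by induction. For $k=l$, they span $p_0,h,q_0,z$. Hence $d_l=\omega^l(p_0+h)+tq_0+z$ and
$$e_{l+1}=\rho Vf+(h'+c)+(\omega^{l+1}p_0+\omega tq_0)+\omega^{l+1}h=\rho Se_0 .$$
The isometry $S$ permutes the rows of $A$, and the iteration commutes with scaling. Therefore $\|e_{j(l+1)}\|=\rho^j\|e_0\|$ for all $j$. Monotonicity of the norm gives (a).

(b) Each normalized row of $B$ is within $\theta'$ of a coordinate vector in the $\ell^1$ norm, where $\theta'\to0$ as $\theta\to0$. With $M=\|e_k\|_\infty$, we get $M\le s_k\le(1+\theta')M$. For small $\theta$, a largest coordinate is therefore selected.

Let $u$ be the restriction of $e_k$ to the selected rows of $I$, so that $\|u\|\ge\|u\|_\infty=M$. With absolute implied constants,
$$\sum_{i\in\mathcal J_k}\langle a_i,e_k\rangle a_i=u+O(\mu^2M),\qquad\sum_{i\in\mathcal J_k}\langle a_i,e_k\rangle^2=\|u\|^2+O(\mu^2M^2),$$
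where the first remainder is measured in the Euclidean norm. Thus $\|d_k-u\|_\infty=O(\mu^2M)$. The unselected entries of $e_k$ are less than $\tau(1+\theta')M$ in modulus, so
$$\|e_{k+1}\|_\infty\le\big(\max\{\tau(1+\theta'),|1-\lambda|\}+O(\mu^2)\big)M .$$
Taking $\theta$ and $\mu$ small proves (b). □

Here $\|A\|_F^2/\sigma_{\min}^2(A)\le n+\varepsilon^2$. For fixed $\eta$ and $\lambda$, the bound (2) is therefore attained in order along a whole trajectory, at condition number at most $\sqrt{1+\varepsilon^2}$. For small $\varepsilon$, RGBK needs order $n\log(1/\mathrm{tol})$ iterations to reach relative error $\mathrm{tol}$, while AGBK needs $O(\log(n/\mathrm{tol}))$.

**Remark 2.** The short rows of $B$ are only a convenience. Take $\mu=N^{-1/2}$ with $N$ an integer, replace $I$ by $N$ copies of $I$, and normalize the rows of $B$. All rows then have unit norm, and neither iteration nor the condition number changes.

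## 4. Conclusion

For a fixed threshold $\eta\in(0,1)$, condition (5) describes exactly the prescribed relaxation sequences that make RGBK converge on all finite and infinite consistent systems. It excludes every constant parameter, and tuning within a compact range does not restore convergence. AGBK converges for every constant parameter in $(0,2)$, and it can be faster than RGBK by a factor of order $n$ in the number of iterations per digit. The negative results are worst-case statements about exact projections onto nearly dependent rows. They do not cover truncated inner solves or random test problems.
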